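\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On a Direct Derivation of Stationarity Conditions\\
for a Trajectory with Free Endpoints\\ and One Boundary Arc}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stationarity conditions obtained by A.V.~Dmitruk and I.A.~Samylovskiy for an extended weak minimum in a problem with free endpoints and a scalar state constraint of order one. As in their work, the trajectory has one boundary arc, the control is continuous on each of the three subarcs, and the control constraints are regular and are inactive on the boundary arc. The adjoint variable and the state constraint multiplier are defined in advance by a linear differential equation. The required conditions are then read off from one inequality, and one family of test functions gives the sign of the whole measure, atoms included. No auxiliary problem, infinite-dimensional multiplier rule, or change of state coordinates is used. These multipliers are piecewise Lipschitz continuous if the control derivative of the dynamics is Lipschitz continuous along the boundary arc. An example shows that otherwise the measure can be singular.
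\end{abstract}

\section{Introduction}

The multiplier of a state constraint can be introduced in two classical ways. R.V.~Gamkrelidze \cite[Ch.~6]{Pont} differentiates the constraint on a boundary arc and obtains an ordinary function. A.Ya.~Dubovitskii and A.A.~Milyutin \cite{DM} regard the constraint as an inequality in the space of continuous functions and obtain a non-negative measure. A change of the adjoint variable leads from the second form to the first \cite{Neu,HSV,AKP}. To go back, one must establish the sign of the measure, in particular at the junction points.

A.V.~Dmitruk and I.A.~Samylovskiy \cite[Theorem~9.1]{DS} did this for the constraint $x\ge0$ and a trajectory with one boundary arc. They replicate the variables on the three subarcs, apply the multiplier rule for regular mixed constraints to the resulting problem, prove normality, and return to the original variables. A second series of variations then gives the signs. A constraint $\Phi(y)\ge0$ is reduced to this case by a change of coordinates, whose existence is assumed \cite[Theorem~14.1]{DS}. In their reply \cite{Reply} to the comments \cite{Kar}, the authors add a hypothesis omitted from Theorem~9.1: the control derivatives of the dynamics must be Lipschitz continuous.

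One can also start from a general theorem on state constraints and then study the normality and regularity of its multipliers. Such theorems are proved by separation in a function space \cite{DM,Neu}, by Ekeland's principle (see, e.g., \cite{Bou}), or by a family of auxiliary problems generated by a change of time \cite{DO,D23}. They cover far wider classes of problems, and the existence of the multipliers is the hard part of their proofs.

Here we show that, in the class considered in \cite{DS}, no existence theorem for multipliers is needed. The endpoints are free, so the adjoint variable is known at $t=0$ and $t=T$. The constraint has order one, so on the boundary arc its multiplier is a known linear function of the adjoint variable. Both can therefore be defined by two linear Cauchy problems before optimality is used. Optimality then gives a single inequality (Lemma~\ref{main}), and four substitutions into it finish the proof. Apart from calculus, we use only the differentiability of solutions of an ODE in a parameter and Gordan's alternative for finitely many linear inequalities. We obtain both theorems of \cite{DS} at once, the first with the correction from \cite{Reply}. Two of their hypotheses turn out to be unnecessary: non-tangential junctions and the existence of special coordinates.

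Several ingredients are borrowed. The adjoint equation in which the multiplier is eliminated on the boundary arc goes back to \cite{Pont} and to A.E.~Bryson, W.F.~Denham and S.E.~Dreyfus \cite{BDD}. The idea of prescribing the variation of the constraint on the boundary arc and inserting it into the duality identity is taken from the second stage of the proof in \cite[Sec.~8]{DS}. Our point is that, with explicit multipliers, such variations also do all the work of the first stage. Deriving the energy law by varying the time is classical. Another elementary and constructive treatment of a class of state-constrained problems, based on spike variations, is due to A.~Korytowski and M.~Szymkat \cite{KS}.

\section{Problem Statement}

We keep the names of the problems used in \cite{DS}. The time interval $[0,T]$ is fixed, and we study
\[
\textbf{Problem C:}\quad
\begin{cases}
\;\dot y=F(y,u), & J(y(0),y(T))\to\min,\\[2pt]
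\;\varphi(u(t))\le0, & \Phi(y(t))\ge0.
\end{cases}
\]
The state $y(t)\in\R^{n+1}$ is absolutely continuous, and the control $u(t)\in\R^r$ is bounded and measurable. The functions $F$, $J$, $\varphi=(\varphi_1,\dots,\varphi_d)$ are of class $C^1$, and the scalar function $\Phi$ is of class $C^2$, each on an open set. A pair $(y,u)$ satisfying the equation and both constraints is an \emph{admissible process}.

The basic \textbf{Problem A} of \cite{DS} is the special case
\[
y=(z,x)\in\R^n\times\R,\qquad F=(f,g),\qquad \Phi(y)=x.
\]

\section{The Reference Trajectory}

Fix an admissible process $(y^0,u^0)$ and points $0<t_1<t_2<T$. Put $\Delta_1=[0,t_1]$, $\Delta_2=[t_1,t_2]$, $\Delta_3=[t_2,T]$. A function continuous on each $\Delta_i$ is allowed two one-sided values at $t_1$ and at $t_2$. We assume the following.
\begin{enumerate}
\item[(A1)] $\Phi(y^0(t))=0$ on $\Delta_2$, and $\Phi(y^0(t))>0$ outside $\Delta_2$.
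\item[(A2)] The control $u^0$ is continuous on each $\Delta_i$, and the process, with its one-sided values, stays in the domains of the data.
\item[(A3)] On $\Delta_2$ we have $\Phi'(y^0)F'_u(y^0,u^0)\ne0$ and $\varphi_s(u^0)<0$ for all $s$.
\item[(A4)] At each point of $\Delta_1$ and $\Delta_3$, no nontrivial non-negative combination of the active gradients $\varphi_s'(u^0(t))$ is zero. An index $s$ is \emph{active} at $t$ if $\varphi_s(u^0(t))=0$.
\end{enumerate}

Gradients and adjoint variables are row vectors. Let $J'_0$, $J'_T$ be the partial gradients of $J$ at $(y^0(0),y^0(T))$. Along the reference process, set
\[
F^0=F(y^0,u^0),\quad A=F'_y,\quad B=F'_u,\quad a=\Phi'(y^0),\quad D=\dot a+aA.
\]
These functions of $t$ are continuous on each $\Delta_i$, and $a$ is Lipschitz continuous on $[0,T]$. Define the column vector
\[
k=\frac{(aB)^{\top}}{|aB|^2}\ \text{ on }\Delta_2,\qquad k=0\ \text{ on }\Delta_1\text{ and }\Delta_3.
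\]
By (A1) and (A3),
\begin{equation}\label{arc}
aF^0=0,\qquad aBk=1\qquad\text{on }\Delta_2.
\end{equation}

\section{The Type of Minimum and the First Variation}

The notion of minimum is the same as in \cite{DS}.

\begin{definition}\label{def}
The process $(y^0,u^0)$ gives an \emph{extended weak minimum} if, for some $\e_0>0$, its cost does not exceed that of any admissible process $(y,u)$ for which there is a Lipschitz map $\sigma$ of $[0,T]$ onto itself such that
\[
\sigma(t)-t,\qquad \dot\sigma(t)-1,\qquad y(t)-y^0(\sigma(t)),\qquad u(t)-u^0(\sigma(t))
\]
all have $L_\infty$-norm less than $\e_0$.
\end{definition}

From now on, $(y^0,u^0)$ gives such a minimum. Call a bounded measurable function $v:[0,T]\to\R^r$ \emph{feasible} if, for all sufficiently small $\e>0$, we have $\varphi(u^0+\e v)\le0$ a.e. By (A2) and (A3), feasibility does not depend on the values of $v$ on $\Delta_2$.

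\begin{lemma}\label{first}
Let $\bar u$ be feasible, let $\rho$ be a bounded measurable scalar function with $\int_0^T\rho\,dt=0$, and let
\begin{equation}\label{var}
\dot{\bar y}=A\bar y+B\bar u+\rho F^0\quad\text{on }[0,T].
\end{equation}
If $\xi:=a\bar y>0$ on $\Delta_2$, then $J'_0\,\bar y(0)+J'_T\,\bar y(T)\ge0$.
\end{lemma}

\begin{proof}
Put $u_\e=u^0+\e\bar u$ and solve
\[
\dot y_\e=(1+\e\rho)F(y_\e,u_\e),\qquad y_\e(0)=y^0(0)+\e\bar y(0).
\]
By differentiable dependence on the parameter, for small $\e>0$ the solution exists on $[0,T]$ and $y_\e=y^0+\e\bar y+o(\e)$ uniformly. Hence, also uniformly,
\[
\Phi(y_\e)=\Phi(y^0)+\e\xi+o(\e).
\]
Take $0<\gamma<\min_{\Delta_2}\xi$. For small $\e$, this expression is positive where $\xi>\gamma$, because $\Phi(y^0)\ge0$. It is also positive on the compact set $\{\xi\le\gamma\}$, where $\Phi(y^0)$ is bounded away from zero by (A1).

The map $\tau\mapsto\tau+\e\int_0^\tau\rho\,dt$ is a bi-Lipschitz bijection of $[0,T]$. Let $\sigma$ be its inverse. Then $(y_\e\circ\sigma,\,u_\e\circ\sigma)$ is an admissible process, and the four norms in Definition~\ref{def} are $O(\e)$. Thus $J(y_\e(0),y_\e(T))\ge J(y^0(0),y^0(T))$, and it remains to take the right derivative at $\e=0$.
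\end{proof}

\section{Construction of the Multipliers}

We are looking for $\psi$ and $\mu$ with $d\psi=-\psi A\,dt-a\,d\mu$ on $[0,T]$ and $\psi B=0$ on $\Delta_2$. For such a pair, Gamkrelidze's variable $p=\psi+\mu a$ would satisfy $\dot p=-pA+\mu D$, and \eqref{arc} would give $\mu=pBk$ on $\Delta_2$. This suggests the following definition.

Let $p$ solve the linear equation
\begin{equation}\label{p}
\dot p=-pA+(pBk)D,\qquad p(0)=J'_0,\qquad p(T)=-J'_T,
\end{equation}
forward on $[0,t_1]$ and backward on $[t_1,T]$. The two solutions need not agree at $t_1$. Set
\[
\pi=p(t_1-0)-p(t_1+0),\qquad m=pBk,\qquad \psi=p-ma.
\]
The scalar function $m$ vanishes on $\Delta_1$ and $\Delta_3$. Moreover,
\begin{equation}\label{psi}
\psi(0)=J'_0,\qquad \psi(T)=-J'_T,\qquad \psi Bk=0\ \text{ on }[0,T],
\end{equation}
since $\psi Bk=m(1-aBk)$ and \eqref{arc} holds. The next lemma contains all that we need from optimality.

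\begin{lemma}\label{main}
Let $\eta\in\R^{n+1}$, and let $\varkappa\ge0$ be a Lipschitz function on $\Delta_2$ with $\varkappa(t_1)=a(t_1)\eta$. Let $v$ be feasible, and let $\rho$ be bounded and measurable with $\int_0^T\rho\,dt=0$. Then
\begin{equation}\label{key}
\pi\eta-\int_{t_1}^{t_2}m\dot\varkappa\,dt-\int_0^T\psi Bv\,dt-\int_0^T\rho\,\psi F^0\,dt\;\ge\;0.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\varkappa>0$. Indeed, by (A3) there is $\eta_0$ with $a(t_1)\eta_0=1$, so we can replace $(\eta,\varkappa)$ by $(\eta+\delta\eta_0,\varkappa+\delta)$ and let $\delta\to0+$.

Substitute into \eqref{var} the feedback
\[
\bar u=v+k\,(\dot\varkappa-D\bar y-aBv)\ \text{ on }\Delta_2,\qquad \bar u=v\ \text{ elsewhere},
\]
and solve the resulting linear equation on $[0,T]$ with $\bar y(t_1)=\eta$. The function $\bar u$ is bounded and equals $v$ outside $\Delta_2$, so it is feasible. For $\xi=a\bar y$ we have
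\[
\dot\xi=D\bar y+a(B\bar u+\rho F^0).
\]
On $\Delta_2$ this equals $\dot\varkappa$ by \eqref{arc}. Hence $\xi=\varkappa>0$ there, and Lemma~\ref{first} gives $p(0)\bar y(0)-p(T)\bar y(T)\ge0$.

On the other hand, \eqref{var} and \eqref{p} yield
\[
\frac d{dt}(p\bar y)=mD\bar y+p(B\bar u+\rho F^0)=m\dot\xi+\psi(B\bar u+\rho F^0),
\]
and $\psi B\bar u=\psi Bv$ by \eqref{psi}. Integrating over $[0,t_1]$ and $[t_1,T]$, we see that $p(0)\bar y(0)-p(T)\bar y(T)$ is the left-hand side of \eqref{key}.
\end{proof}

In the four substitutions below, those of $\eta,\varkappa,v,\rho$ that are not mentioned are zero.

\section{The Sign of the Measure and the Adjoint Equation}\label{sign}

\emph{First substitution.} If $a(t_1)\eta=0$, then \eqref{key}, applied to $\eta$ and $-\eta$, gives $\pi\eta=0$. Therefore $\pi=\alpha\,a(t_1)$ for some number $\alpha$. Define
\begin{equation}\label{mu}
\mu=-\alpha\ \text{ on }\Delta_1,\qquad \mu=m\ \text{ on }\Delta_2,\qquad \mu=0\ \text{ on }\Delta_3.
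\end{equation}

\emph{Second substitution.} Let $0<\tau<\tau'<T$ be different from $t_1,t_2$, and let $\delta>0$ be small. Let $\varkappa$ be the trapezoidal function on $[0,T]$ that rises linearly from $0$ to $1$ on $[\tau,\tau+\delta]$, falls linearly to $0$ on $[\tau',\tau'+\delta]$, and is constant on the remaining intervals. Choose $\eta$ with $a(t_1)\eta=\varkappa(t_1)$. Then \eqref{key} becomes
\[
0\le\alpha\varkappa(t_1)-\int_{t_1}^{t_2}m\dot\varkappa\,dt
=-\int_0^T\mu\dot\varkappa\,dt
=\frac1\delta\int_{\tau'}^{\tau'+\delta}\!\mu\,dt-\frac1\delta\int_{\tau}^{\tau+\delta}\!\mu\,dt.
\]
As $\delta\to0+$, we get $\mu(\tau)\le\mu(\tau')$. Since $\mu$ is continuous on each $\Delta_i$, it is non-decreasing on all of $[0,T]$. Thus $d\mu$ is a non-negative measure concentrated on $\Delta_2$. In particular, its atoms $\Delta\mu(t_j)=\mu(t_j+0)-\mu(t_j-0)$, $j=1,2$, are non-negative.

Inside each $\Delta_i$ we have $dm=d\mu$, so the product rule and \eqref{p} give
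\[
d\psi=(-pA+mD-m\dot a)\,dt-a\,d\mu=-\psi A\,dt-a\,d\mu.
\]
At the junction points,
\begin{align*}
\Delta\psi(t_1)&=-\pi-m(t_1+0)\,a(t_1)=-\Delta\mu(t_1)\,a(t_1),\\
\Delta\psi(t_2)&=m(t_2-0)\,a(t_2)=-\Delta\mu(t_2)\,a(t_2).
\end{align*}
Hence the adjoint equation holds on $[0,T]$ as an equality of measures.

\section{The Energy Law and Stationarity in the Control}\label{rest}

\emph{Third substitution.} Let $c$ be the mean value of $\psi F^0$ on $[0,T]$, and take $\rho=\psi F^0-c$. Then \eqref{key} reads $\int_0^T(\psi F^0-c)^2\,dt\le0$. By continuity, $\psi F^0\equiv c$ on each $\Delta_i$.

\emph{Fourth substitution.} Let $t$ be an interior point of some $\Delta_i$, and let $e\in\R^r$ satisfy $\varphi_s'(u^0(t))e<0$ for all $s$ active at $t$. In a small ball around $u^0(t)$, every $\varphi_s$ either is negative or decreases in the direction $e$. Hence, for small $\delta>0$, the function $v$ equal to $e$ on $[t,t+\delta]$ and to zero elsewhere is feasible. Dividing \eqref{key} by $\delta$ and letting $\delta\to0+$, we obtain $\psi(t)B(t)e\le0$.

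Gordan's alternative states that, if a finite system $l_je<0$ has no solution $e$, then a nontrivial non-negative combination of the rows $l_j$ is zero. Apply it to the row $-\psi(t)B(t)$ together with the active gradients. The coefficient of $-\psi(t)B(t)$ is positive: this follows from (A4) on $\Delta_1$ and $\Delta_3$, and on $\Delta_2$ there are no other rows. So the closed set
\[
K_i=\bigl\{(t,h)\in\Delta_i\times\R^d:\ h\ge0,\ \ h\varphi(u^0(t))=0,\ \ h\varphi'(u^0(t))=\psi(t)B(t)\bigr\}
\]
has a nonempty fibre over every interior point of $\Delta_i$.

It remains to choose $h(t)$ bounded and measurable. The set $K_i$ is bounded. Otherwise, a limit point $(t_*,h_*)$ of pairs $(t,h/|h|)$ with $(t,h)\in K_i$, $|h|\to\infty$, would satisfy
\[
h_*\ge0,\qquad |h_*|=1,\qquad h_*\varphi(u^0(t_*))=0,\qquad h_*\varphi'(u^0(t_*))=0,
\]
contrary to (A3) or (A4). Now we use a standard selection device. Take a continuous map $\Gamma$ of $[0,1]$ onto a cube containing all the fibres (a Peano curve), and let $\lambda(t)$ be the least $\lambda$ with $(t,\Gamma(\lambda))\in K_i$. Since $K_i$ is closed, $\lambda(t)$ is lower semicontinuous. Thus $h(t)=\Gamma(\lambda(t))$ is a bounded Borel function whose graph lies in $K_i$.

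\section{The Final Result}

\begin{theorem}\label{thm}
Let a process $(y^0,u^0)$ satisfy (A1)--(A4) and give an extended weak minimum in Problem~C. Then there are functions $\psi$, $\mu$ of bounded variation, continuous on each $\Delta_i$, a bounded measurable function $h$, and a constant $c$ such that, with $H=\psi F(y,u)$, we have:
\begin{enumerate}[(a)]
\item non-negativity: $d\mu\ge0$, and $h\ge0$ a.e.;
\item complementary slackness: $\Phi(y^0)\,d\mu=0$, and $h\varphi(u^0)=0$ a.e.;
\item the adjoint equation: $-d\psi=\psi F'_y(y^0,u^0)\,dt+\Phi'(y^0)\,d\mu$;
\item transversality: $\psi(0)=J'_0$ and $\psi(T)=-J'_T$;
\item the jump conditions: $\Delta\psi(t_j)=-\Delta\mu(t_j)\,\Phi'(y^0(t_j))$ and $\Delta\mu(t_j)\ge0$, $j=1,2$;
\item the energy law: $H(\psi(t),y^0(t),u^0(t))\equiv c$;
\item stationarity in the control: $\psi F'_u(y^0,u^0)-h\varphi'(u^0)=0$ a.e.
\end{enumerate}
If $F'_u(y^0(t),u^0(t))$ is Lipschitz continuous on $\Delta_2$, then $\psi$ and $\mu$ are Lipschitz continuous on each $\Delta_i$. In Problem~A, where $\psi=(\psi_z,\widetilde\psi_x)$, the component $\psi_z$ is Lipschitz continuous on $[0,T]$ even without this assumption.
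\end{theorem}

\begin{proof}
Conditions (a)--(g) were obtained in \eqref{psi} and in Sections~\ref{sign} and~\ref{rest}. The functions $p$ and $a$ are Lipschitz continuous on each $\Delta_i$. If $B$ is Lipschitz continuous on $\Delta_2$, then so are $k$ and $m=pBk$. Since $m=0$ on $\Delta_1$ and $\Delta_3$, the claim about $\psi=p-ma$ and $\mu$ follows. In Problem~A we have $a\equiv(0,\dots,0,1)$. So $\psi_z$ coincides with the $z$-component of $p$, and it has no jumps by (e).
\end{proof}

\begin{remark}
In \cite{DS} the control $u^0$ is Lipschitz continuous on $\Delta_2$. The derivative $F'_u$ is locally Lipschitz continuous both in \cite[Theorem~9.1]{DS}, as corrected in \cite{Reply}, and in \cite[Theorem~14.1]{DS}, where $F\in C^2$. Thus Theorem~\ref{thm} contains both results, including the unit multiplier of the cost and the Lipschitz continuity of $\psi$ and $\mu$ on each $\Delta_i$. For Problem~A, condition (e) gives $\Delta\widetilde\psi_x(t_j)=-\Delta\mu(t_j)\le0$. We have not assumed that the trajectory meets and leaves the boundary with nonzero speed, nor have we used Assumption~C of \cite{DS} on the change of coordinates.
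\end{remark}

\section{An Example Where the Measure Is Singular}

This section is not needed for the proof. It confirms that the Lipschitz hypothesis in Theorem~\ref{thm}, like the correction in \cite{Reply}, cannot be dropped.

Let $\theta$ be a continuous non-increasing function on $\R$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. The function
\[
L(s,u)=\int_{s-u}^{s}\theta(\tau)\,d\tau
\]
is of class $C^1$, with $L'_u=\theta(s-u)$ and $L(s,u)\ge\theta(s)u$. Consider the following problem of type~A on $[0,5]$:
\[
\begin{cases}
\;\dot z_1=L(z_2,u),\qquad \dot z_2=1,\qquad \dot x=u,\\[2pt]
\;u^2-4\le0,\qquad x\ge0,\qquad J=z_1(5)-z_1(0)+x(0)\to\min.
\end{cases}
\]
For any admissible process, put $\vartheta(t)=\theta(z_2(t))$. Integration by parts gives
\[
J\ge x(0)+\int_0^5\vartheta\dot x\,dt=(1-\vartheta(0))\,x(0)+\vartheta(5)\,x(5)-\int_0^5x\,d\vartheta\ge0.
\]

Take $t_1=1$, $t_2=4$, $z^0_1(0)=0$, $z_2^0=t$. On $\Delta_1,\Delta_2,\Delta_3$, respectively, let $u^0=-1,\,0,\,1$ and $x^0=1-t,\ 0,\ t-4$. Then $L=-1,\,0,\,0$ on these intervals, so $J=0$ and the process is a global minimizer. It satisfies (A1)--(A4), its control is constant on each $\Delta_i$, and it meets and leaves the boundary with nonzero speed.

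Consider any multipliers satisfying (a)--(g). Conditions (b), (c), (d) give $h=0$ and $\psi_{z_1}\equiv-1$. Then (g) gives $\widetilde\psi_x=\theta(t)$ on $\Delta_2$, and (c) gives $d\mu=-d\theta$ on $(1,4)$. If $1-\theta$ is the Cantor function on $[2,3]$, this measure is nonzero, singular, and has no atoms. Neither $\widetilde\psi_x$ nor $\mu$ is then absolutely continuous on $\Delta_2$.

\section{Conclusions}

For a problem with free endpoints and a process satisfying (A1)--(A4), the adjoint variable and the measure are determined by the linear equation \eqref{p} and formula \eqref{mu}. At an extended weak minimum, inequality \eqref{key} shows that they satisfy the stationarity conditions in the Dubovitskii--Milyutin form, and their regularity is visible from the formula $m=pBk$. The construction relies on the free endpoints and on the single boundary arc of order one. Endpoint constraints, more general contact sets, and the maximum principle are not treated here.

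\end{document}
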